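# WHAT DOES A WRONG PROPENSITY COST? BIAS FLOORS, FORECASTS, AND ROUND COMPLEXITY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence bound for forecast–residual aggregation retains a bias term when participation probabilities are clipped or misspecified. We remove this term and determine the cost of doing so. A windowed estimator converges for smooth nonconvex losses without bounded heterogeneity, even when availability depends on past models and gradient noise. Propensity error restricts the step size but does not enter the leading statistical term. For $N$ equally weighted clients with reporting rate $p$, mean relative propensity error $\gamma$, and heterogeneity $\delta$, we prove matching lower bounds for all randomized algorithms. Up to universal constants, reaching gradient norm $\epsilon$ takes
$$\frac{L\Delta_0}{\epsilon^2}\left(1+\frac{\Phi}{p}+\frac{\sigma^2}{NKp\epsilon^2}\right)$$
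rounds. Here $\Phi=\delta/(N\epsilon)$ above a threshold of order $(\gamma+N^{-1/2})\delta$, and $\Phi=\gamma+N^{-1/2}$ below it. The bias floor therefore marks a jump in complexity: a constant-factor gain in accuracy can require order $\gamma^2N$ times as many rounds.

## 1 INTRODUCTION

A federated server usually corrects unequal participation by reweighting the reports it receives (Wang & Ji, 2024) or by reusing earlier reports (Gu et al., 2021; Jhunjhunwala et al., 2022; Rodio & Neglia, 2024). Anonymous (2026) analyzes both through an augmented inverse-propensity estimator (Robins et al., 1994). With local updates $\Delta_i^t$, forecasts $F_i^t$, true probabilities $p_i$, and working propensities $q_i^t$, Theorem 1 of that paper bounds the average squared gradient norm by an expression containing
$$\frac{40}{(\eta_cK)^2T}\sum_{t=1}^T\sum_iw_i\,\mathbb E\left[\left(\frac{p_i}{q_i^t}-1\right)^2\|\Delta_i^t-F_i^t\|^2\right]. \tag{1}$$

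Under persistent propensity error, this term survives every choice of step size. It includes current local noise, so even a perfect mean forecast does not remove it. Related floors appear in Morishita (2026) and Behfar & Mortier (2026). The theorem also leaves the forecast errors unbounded, and it assumes bounded heterogeneity and independent rounds.

We ask *how many rounds are needed to pass below the bias floor*. The error cannot always be estimated away, because reporting probabilities may keep changing in response to training. Our estimator instead uses propensities only over short time spans, on which gradients change little. Over longer spans it relies on a fixed quota of reports from each client.

The paper has three results. The first is a convergence bound with no counterpart of Eq. (1), valid for any suitably clipped forecast and for history-dependent availability. The second gives the minimax round complexity on both sides of the floor, without logarithmic factors. The third shows that the cost persists, up to the square root of a logarithm, when every individual propensity is nearly correct.

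## 2 A WINDOWED VIEW OF PARTICIPATION-AWARE AGGREGATION

**Problem setting.** The objective is $f=\sum_{i=1}^Nw_if_i$, with positive weights summing to one. Each $f_i$ is $L$-smooth, and $f(\theta^0)-\inf f\le\Delta_0$. A reporting client can compute $K\ge2$ unbiased stochastic gradients, each with fresh independent randomness and variance at most $\sigma^2$. Throughout, $c$ and $C$ denote positive universal constants.

Let $\mathcal H_{t-1}$ contain everything before round $t$, including information hidden from the server. Given this history, the report indicators are independent across clients, with probabilities $p_i^t$. These probabilities may depend on the losses, earlier models, earlier reports, and earlier noise. The server sees only pre-round working propensities $q_i^t$. For known rates $p_i\in(0,1]$ and constants $\gamma_i\in[0,1]$, we assume that, surely,
$$\sum_{t=s+1}^{s+n}p_i^t\ge p_in-1\quad\text{for all }s,n,\qquad q_i^t\ge p_i,\qquad\left|\frac{p_i^t}{q_i^t}-1\right|\le\gamma_i. \tag{2}$$
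The first condition permits outages of length $1/p_i$ and resembles the window condition of Xiang et al. (2026). The last is a sensitivity model in the spirit of Tan (2006). Section 4.2 treats unknown constant rates.

**Closest methods.** Table 1 compares nonconvex guarantees. FedSUM (You & Pu, 2025) accepts any fixed participation sequence, including sequences outside Eq. (2). Under Bernoulli participation with $p\le1/2$, both of its delay parameters are at least of order $p^{-1}\log N$. DASHA-PP (Tyurin & Richtárik, 2023) attains the $N^{-1/2}/p$ term when probabilities are known.

Table 1: Nonconvex guarantees. Explicit rates use equal weights, are given in units of $L\Delta_0/\epsilon^2$ rounds, and omit initialization. We write $S=\sigma^2/(NKp\epsilon^2)$.

| Analysis | Participation | Guarantee |
|---|---|---|
| Anonymous (2026) | Constant, misspecified | Floor in Eq. (1) |
| Rodio & Neglia (2024) | Constant, known | Needs bounded heterogeneity |
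| Wang & Ji (2024) | Constant, unknown | Needs bounded heterogeneity |
| Xiang et al. (2026) | Time-varying, independent rounds | Needs bounded heterogeneity |
| FedSUM | Fixed sequence | $\tau_{\max}+(1+\tau_{\rm avg})pS$ |
| DASHA-PP | Constant, known | $1+N^{-1/2}/p$ for $\sigma=0$ |
| Theorem 1 | History-dependent, misspecified | $1+(\gamma+N^{-1/2})/p+S$ |

**Related constructions.** Nested gradient differences come from Zhou et al. (2018), and dyadic windows are familiar from continual counting (Chan et al., 2011). Our client-specific window lengths, and the resulting exponent $3/2$, parallel those of Dorn et al. (2026) for drifting convex objectives. The lower bounds use chains and random rotations (Carmon et al., 2020) and alternation between clients (Arjevani & Shamir, 2015). Peng et al. (2026) combine gates, radial maps, and weakly biased signs to prove the $\sqrt N$ finite-sum lower bound. We use the same devices, adding a heterogeneity cutoff and an availability process that conceals the bias of the signs exactly.

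**The estimator.** Fix a step size $\eta$ and an even memory length $W$. Rounds $1-W,\dots,0$ are a warm-up, and $\theta^t=\theta^0$ for all $t\le0$. Define
$$Z=\sum_i\frac{w_i^{3/2}}{p_i^{1/2}},\qquad n_{i0}=\min\left\{W,\ 2\left\lceil\frac{\sqrt{w_i/p_i}}{32\eta LZ}\right\rceil\right\},\qquad n_{ij}=2^jn_{i0}.$$
Client $i$ has levels $j=0,\dots,J_i$, where $J_i$ is the last level with $n_{ij}\le W$. At a level of length $n=n_{ij}$, window $k\ge-1$ consists of rounds $kn+1,\dots,(k+1)n$. With $k'=2\lfloor(k+1)/2\rfloor-2$, its target is
$$D=\begin{cases}\nabla f_i(\theta^{kn})-\nabla f_i(\theta^{k'n}),&j<J_i,\\ \nabla f_i(\theta^{kn}),&j=J_i.\end{cases}$$

Put $x_{ij}=p_in_{ij}$. The server independently assigns each reporting client to level $j$ with probability
$$\pi_{ij}=\tfrac1{14}\left(2^{-j/2}+\min\{x_{ij},x_{ij}^{-1}\}^{1/2}+2^{-(J_i-j)/2}\right). \tag{3}$$
These probabilities sum to at most $4/[14(1-2^{-1/2})]<1$, and the client is otherwise idle. An assigned client averages $\lfloor K/2\rfloor$ gradients at each model in its current target. It returns one vector $Y^t$, which is unbiased for $D$ and has variance at most $6\sigma^2/K$.

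Within a window, write $\pi=\pi_{ij}$ and $\lambda=\lambda_{ij}=\pi x_{ij}$, and set the quota $m=\lceil\lambda/8\rceil$. Let $\mathcal A$ contain the first $m$ assigned reports in the first half of the window, or all of them if there are fewer. Let $\mathcal B$ contain all assigned reports in the second half. The unfilled fraction of the quota is $R=1-|\mathcal A|/m$. For a forecast $F$ fixed before the window starts, define
$$\widehat D=F+\frac1m\sum_{t\in\mathcal A}(Y^t-F)+\frac{2R}{n}\sum_{t\in\mathcal B}\frac{Y^t-F}{\pi q_i^t}. \tag{4}$$
Let $\widehat D_{ij}^t$ be the estimate from the latest window completed by the end of round $t$. For $t\ge1$, the server sets
$$\hat g^t=\sum_iw_i\sum_{j=0}^{J_i}\widehat D_{ij}^t,\qquad\theta^t=\theta^{t-1}-\eta\hat g^t. \tag{5}$$

**Forecasts.** The top level uses $F=0$. At the other levels, let $\kappa_i$ be a constant such that, surely,
$$\|D-F\|\le\kappa_iL\|\theta^{kn}-\theta^{k'n}\|. \tag{6}$$
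The zero forecast satisfies this with $\kappa_i=1$. Any learned forecast satisfies it with $\kappa_i=2$ after its norm is clipped to $L\|\theta^{kn}-\theta^{k'n}\|$.

## 3 WHAT PROPENSITY ERROR CHANGES

**An analytic example.** Caching the last update does not suffice under Eq. (2). Freeze a scalar model, and let each report be $Y=d\pm\sigma$ with equal probabilities. Write the cached value as $h=d+\sigma z$. Suppose the report indicator $I$ has probability $q(1-\gamma z)$, where $q\le1/2$ and $\gamma<1$.

The sign $z$ leaves $+1$ with probability $q(1-\gamma)/2$ and leaves $-1$ with probability $q(1+\gamma)/2$. Its stationary mean is therefore $\gamma$. The residual $I(Y-h)$ is the increment of the cache, so its stationary mean is zero. Hence $h+I(Y-h)/q$ has bias $\gamma\sigma$, which averaging over clients does not reduce.

Eq. (4) avoids this effect because each report's coefficient and period of use are fixed before its noise is drawn.

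**Proposition 1 (Window moments).** *Condition on the history at the start of a window, and put $r=D-F$. Then $\widehat D-D=M+b$, where*
$$\mathbb E\|M\|^2\le\frac{72\sigma^2}{K\lambda}+\frac{8e^{-\lambda/8}}{\lambda}\|r\|^2,\qquad\mathbb E\|b\|^2\le2\gamma_i^2e^{-\lambda/8}\|r\|^2. \tag{7}$$
*Unconditionally, terms $M$ belonging to different clients are orthogonal in $L^2$, even if their windows overlap.*

Appendix A.1 gives the proof. The bound on the bias contains no gradient noise. Short windows have small residuals, and long windows almost always fill their quotas. The bias is consequently summable over levels.

## 4 RESULTS

### 4.1 CONVERGENCE WITHOUT A BIAS FLOOR

Let $p_{\min}=\min_ip_i$, $G_0=\sum_iw_i\|\nabla f_i(\theta^0)\|$, and
$$H=\left(\sum_i\frac{w_i^2\kappa_i^2}{p_i^2}\right)^{1/2}+\sum_i\frac{w_i\gamma_i\kappa_i}{p_i}.$$

**Theorem 1 (A bound without a floor).** *Assume Eqs. (2) and (6). If $T\ge1/p_{\min}$, $W=2T$, and $\eta L(1+H)\le c$, then*
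$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{t-1})\|^2\le\frac{2\Delta_0}{\eta T}+C\left[\frac{\eta L\sigma^2Z^2}{K}+\frac{\sigma^2}{KT}\sum_i\frac{w_i^2}{p_i}+G_0^2e^{-cp_{\min}T}\right]. \tag{8}$$

The run takes $3T$ rounds including warm-up. Optimizing $\eta$ makes the first two terms
$$O\left(\sigma Z\sqrt{\frac{L\Delta_0}{KT}}+\frac{(1+H)L\Delta_0}{T}\right).$$
By Cauchy–Schwarz, $Z^2\le\sum_iw_i^2/p_i$, which is the noise coefficient of inverse weighting with *correct* probabilities. Propensity error enters only the $1/T$ term, through the products $\gamma_i\kappa_i$. No heterogeneity bound is assumed.

### 4.2 THE PRICE OF CLIPPING

We now return to the participation model of Anonymous (2026), with independent rounds and unknown constant probabilities $p_i^\circ$.

**Corollary 1 (Clipped count estimates).** *Let $\hat p_i$ be the reporting frequency over at least $12N\log(2N/\alpha)/\min_ip_i^\circ$ pilot rounds. For a clipping level $\underline q\in(0,1]$, set*
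$$q_i^t=\max\{\hat p_i,\underline q\},\qquad p_i=\hat p_i/2,\qquad\gamma_i=\min\{1,\ N^{-1/2}+(1-\hat p_i/\underline q)_+\}.$$
*With probability at least $1-\alpha$ over the pilot, Eq. (2) holds and $p_i\ge p_i^\circ/4$. Theorem 1 then applies conditionally on the pilot, and for $\kappa_i\le2$,*
$$H\le C\left[\left(\sum_i\frac{w_i^2}{(p_i^\circ)^2}\right)^{1/2}+\sum_iw_i\left(\frac1{p_i^\circ}-\frac1{\underline q}\right)_+\right].$$

The last sum is the total inverse weight that clipping removes. It now multiplies $L\Delta_0/T$, and convergence holds at every clipping level.

### 4.3 THE FLOOR IS A JUMP IN COMPLEXITY

Consider the class of problems with $N\ge2$ and
$$w_i=1/N,\qquad p_i=p,\qquad\frac1N\sum_i\gamma_i\le\gamma\le1,\qquad\sup_{i,\theta}\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\delta. \tag{9}$$
At moderate accuracy, a shorter memory permits larger steps.

**Proposition 2 (Short memory).** *Assume Eqs. (2) and (9), use zero forecasts, and put $\zeta=\gamma+(NpW)^{-1/2}$. If $\zeta\le c$ and $\eta L(1+\zeta W)\le c$, then*
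$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^{t-1})\|^2\le\frac{3\Delta_0}{\eta T}+C\left[\frac{\sigma^2}{NKp}\left(\eta L+\frac1W\right)+\zeta^2\delta^2\right].$$

The lower bounds allow any randomized algorithm. Each reporting client makes up to $K$ sequential value-and-gradient queries to its own loss. A query may depend on all earlier rounds, the current reporting set, and that client's earlier answers in the round. This includes local SGD with arbitrary forecasts and unlimited memory.

Let $T^\star(\epsilon)$ be the fewest rounds in which such an algorithm guarantees $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$, in every dimension, for all problems satisfying Eqs. (2) and (9).

**Theorem 2 (Minimax round complexity).** *Put $\Gamma=\gamma+N^{-1/2}$. If $\epsilon\le c\delta$ and $\Gamma L\Delta_0\ge C\epsilon^2\log(\delta/\epsilon)$, then, up to universal constant factors,*
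$$T^\star(\epsilon)\asymp\frac{L\Delta_0}{\epsilon^2}\left(1+\frac\Phi p+\frac{\sigma^2}{NKp\epsilon^2}\right),\qquad\Phi=\begin{cases}\delta/(N\epsilon),&\epsilon\ge C\Gamma\delta,\\ \gamma+N^{-1/2},&\epsilon\le c\Gamma\delta.\end{cases} \tag{10}$$

When $\gamma\le N^{-1/2}$, the two branches meet and misspecification costs only a constant factor. For larger $\gamma$, the threshold has order $\gamma\delta$. This is the accuracy at which Eq. (1) stalls when propensity errors have size $\gamma$ and gradient residuals have size $\delta$.

Across that threshold, $\Phi$ rises from order $1/(\gamma N)$ to order $\gamma$. With $\sigma=0$ and $p=1/N$, the number of rounds rises by order $\gamma^2N$. Applying the lower bound to $\kappa L$-smooth losses also shows that the product $\gamma\kappa/p$ in Theorem 1 is necessary.

### 4.4 SMALL ERRORS AT EVERY CLIENT

The proof of the $\gamma/p$ term in Theorem 2 uses outages of a $\gamma$-fraction of the clients. Almost the same cost arises with no outages.

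**Theorem 3 (Uniformly small errors).** *Restrict the class further by requiring $p_i^t\ge p$ and $|p_i^t/q_i^t-1|\le\gamma$ for every client and round. Put $\Gamma'=\gamma/\sqrt{\log(4NK)}+N^{-1/2}$. If $\epsilon\le c\Gamma'\delta$ and $\epsilon^2\le c\Gamma'L\Delta_0$, every algorithm needs at least*
$$c\,\frac{L\Delta_0}{\epsilon^2}\left(1+\frac{\Gamma'}p+\frac{\sigma^2}{NKp\epsilon^2}\right)$$
*rounds.*

In this subclass, a server given the true probabilities could apply Theorem 1 with $\gamma_i=0$. The extra cost is therefore caused by not knowing them.

## 5 DISCUSSION AND CONCLUSION

Persistent propensity error need not limit the accuracy of federated optimization. Above the bias floor it can be ignored. Below the floor it adds order $\gamma L\Delta_0/(p\epsilon^2)$ rounds and leaves the statistical term unchanged.

The results have several limits. Theorem 1 concerns a modified estimator: clients evaluate minibatches at two models, and the server keeps $O(\log W)$ vectors per client. Availability may depend on past noise but not on the current round's noise. The lower bounds concern equal weights and rates in high dimension. Finally, Theorems 1 and 3 differ by $\sqrt{\log(4NK)}$ in the misspecification term, and we do not know which is sharp for that subclass.

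## REFERENCES

Anonymous. When do stale updates help? Forecasting, participation weighting, and step scale in federated learning. Submitted to ICLR 2027, 2026.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

S. Behfar and R. Mortier. Robust synchronisation for federated learning in the face of correlated device failure. arXiv:2604.16090, 2026.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 14(3), 2011.

Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.

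X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.

D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.

G. Morishita. Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89:846–866, 1994.

A. Rodio and G. Neglia. FedStale: Leveraging stale updates in federated learning. *ECAI*, 2024.

Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 101:1619–1637, 2006.

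A. Tyurin and P. Richtárik. A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. *NeurIPS*, 2023.

S. Wang and M. Ji. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.

M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. arXiv:2609.04763, 2026.

R. You and S. Pu. FedSUM family: Efficient federated learning methods under arbitrary client participation. arXiv:2512.18275, 2025.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

## A PROOFS OF THE UPPER BOUNDS

All iterates are square integrable by induction, because Eq. (4) has bounded coefficients and gradients and forecasts grow at most linearly in the iterates.

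### A.1 WINDOW MOMENTS

*Proof of Proposition 1.* Let $X^t$ indicate a report assigned to this window, so that $\mathbb E[X^t\mid\mathcal H_{t-1}]=\pi p_i^t$. Let $U$ count these reports in the first half. Since $\mathbb E[2^{-X^t}\mid\mathcal H_{t-1}]\le e^{-\pi p_i^t/2}$, the running product of $2^{-X^t}e^{\pi p_i^t/2}$ is a supermartingale. Eq. (2) then gives $\mathbb E2^{-U}\le e^{-\lambda/4+1/2}$. As $m-1<\lambda/8$,
$$\mathbb ER^2\le\Pr(U\le m-1)\le\min\{1,2e^{-\lambda/8}\}. \tag{11}$$

Write $Y^t=D+\xi^t$ and $s^2=6\sigma^2/K$. Substituting in Eq. (4) gives $\widehat D-D=\sum_t\mu^t+b$, where
$$\mu^t=\begin{cases}m^{-1}\mathbf 1\{t\in\mathcal A\}\,\xi^t,&\text{first half},\\[2pt] \dfrac{2R}n\left[\dfrac{X^t(r+\xi^t)}{\pi q_i^t}-\dfrac{p_i^t}{q_i^t}r\right],&\text{second half},\end{cases}\qquad b=\frac{2R}n\sum_{\text{second half}}\left(\frac{p_i^t}{q_i^t}-1\right)r.$$
We have $\|b\|\le\gamma_iR\|r\|$, so Eq. (11) proves the bias bound.

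Membership in $\mathcal A$ is decided before $\xi^t$ is drawn, and $R$ is known before the second half. Thus the $\mu^t$ are martingale differences. Put $M=\sum_t\mu^t$. The first half contributes at most $s^2/m\le8s^2/\lambda$ to $\mathbb E\|M\|^2$. Since $p_i^t/(q_i^t)^2\le2/p_i$, the second half contributes at most
$$\frac n2\cdot\frac{4\,\mathbb ER^2}{n^2}\cdot\frac{2(\|r\|^2+s^2)}{\pi p_i}=\frac{4\,\mathbb ER^2}{\lambda}(\|r\|^2+s^2).$$
Eq. (11) now gives Eq. (7).

Martingale differences from different rounds are orthogonal. Those from different clients in the same round are conditionally independent and centered. This proves the orthogonality claim. □

### A.2 TRACKING-ERROR BOUNDS

For a random sequence, define the norm $\|X\|_T=(T^{-1}\sum_{t=1}^T\mathbb E\|X^t\|^2)^{1/2}$. Put
$$\mathsf A=\|\nabla f(\theta^{t-1})\|_T,\qquad\mathsf G=\|\hat g^t\|_T,\qquad\mathsf E=\|\hat g^t-\nabla f(\theta^{t-1})\|_T.$$
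Let $r_{ij}=\|D_{ij}^t-F_{ij}^t\|_T$, where the target and forecast belong to the window used at time $t$. Define
$$P_i=\sum_j\frac{e^{-\lambda_{ij}/16}}{\sqrt{\lambda_{ij}}}r_{ij},\qquad Q_i=\sum_je^{-\lambda_{ij}/16}r_{ij},\qquad\nu^2=\frac{\sigma^2}K\left(\eta LZ^2+\frac1W\sum_i\frac{w_i^2}{p_i}\right).$$

**Lemma 1 (Tracking error).** *For $j<J_i$, we have $r_{ij}\le4\kappa_i\eta Ln_{ij}\mathsf G$. Moreover,*
$$\mathsf E\le\left(\tfrac18+4\eta L\right)\mathsf G+C\left[\nu+\Big(\sum_iw_i^2P_i^2\Big)^{1/2}+\sum_iw_i\gamma_iQ_i\right]. \tag{12}$$

*Proof.* The window used at time $t$ starts just after round $\tau_{ij}(t)=n_{ij}(\lfloor t/n_{ij}\rfloor-1)$. If $\tau_{ij}(t)=kn_{ij}$ and $j<J_i$, then $\tau_{i,j+1}(t)=k'n_{ij}$. The targets therefore telescope:
$$\sum_jD_{ij}^t=\nabla f_i(\theta^{\tau_{i0}(t)}).$$

Set $\hat g^t=0$ for $t\le0$, so that every backward shift of $\hat g$ has norm at most $\mathsf G$. Since $t-2n_{ij}<\tau_{ij}(t)\le t-n_{ij}$, the triangle inequality gives
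$$\|\theta^{t-1}-\theta^{\tau_{ij}(t)}\|_T\le2\eta n_{ij}\mathsf G,\qquad\|\theta^{\tau_{ij}(t)}-\theta^{\tau_{i,j+1}(t)}\|_T\le4\eta n_{ij}\mathsf G. \tag{13}$$
The second inequality and Eq. (6) bound $r_{ij}$.

The choice of $n_{i0}$ gives
$$\sum_iw_in_{i0}\le\frac1{16\eta L}+2,\qquad\sum_i\frac{w_i^2}{p_in_{i0}}\le16\eta LZ^2+\frac1W\sum_i\frac{w_i^2}{p_i}. \tag{14}$$
By Eqs. (13) and (14), replacing each $\nabla f_i(\theta^{t-1})$ by its telescoped target changes the aggregate by at most $(1/8+4\eta L)\mathsf G$.

The remaining error is $\sum_iw_i\sum_j(M_{ij}^t+b_{ij}^t)$. By Proposition 1, its bias part has norm at most $\sqrt2\sum_iw_i\gamma_iQ_i$. Eq. (3) gives $14\lambda_{ij}\ge2^{j/2}p_in_{i0}$, and hence
$$\sum_j\|M_{ij}\|_T\le C\left(\frac{\sigma}{\sqrt{Kp_in_{i0}}}+P_i\right).$$
Orthogonality across clients and Eq. (14) complete the proof. □

### A.3 DESCENT AND TELESCOPING

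Write $a=\nabla f(\theta^{t-1})$. Smoothness and polarization give
$$f(\theta^t)\le f(\theta^{t-1})-\tfrac\eta2\|a\|^2-\tfrac\eta2(1-\eta L)\|\hat g^t\|^2+\tfrac\eta2\|\hat g^t-a\|^2.$$
For $\eta L\le1/2$, summation yields $\mathsf A^2+\mathsf G^2/2\le2\Delta_0/(\eta T)+\mathsf E^2$. Consequently, for $X\ge0$,
$$\mathsf E\le\mathsf G/2+X\quad\Longrightarrow\quad\mathsf A^2\le\frac{2\Delta_0}{\eta T}+2X^2. \tag{15}$$

*Proof of Theorem 1.* Eq. (3) gives $14\lambda_{ij}\ge\min\{x_{ij}^{3/2},x_{ij}^{1/2}\}$. Therefore
$$\sum_jx_{ij}\big(1+\lambda_{ij}^{-1/2}\big)e^{-\lambda_{ij}/16}\le C.$$
Indeed, the summand is at most $Cx^{1/4}$ for $x=x_{ij}\le1$ and at most $Cxe^{-\sqrt x/224}$ for $x>1$. Both bounds have uniformly bounded sums along a doubling sequence. Since $r_{ij}\le4\kappa_i\eta L\mathsf Gx_{ij}/p_i$, the levels below $J_i$ contribute at most $C\kappa_i\eta L\mathsf G/p_i$ to each of $P_i$ and $Q_i$.

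At the top level, $n_{iJ_i}>W/2=T$. Only the warm-up window is used, so $r_{iJ_i}=\|\nabla f_i(\theta^0)\|$. Also $\lambda_{iJ_i}\ge p_iT/14\ge1/14$. Eq. (12) becomes
$$\mathsf E\le\left(\tfrac18+C\eta L(1+H)\right)\mathsf G+C\left(\nu+G_0e^{-cp_{\min}T}\right).$$
The step-size condition makes the coefficient of $\mathsf G$ at most $1/2$. Eq. (15) proves Eq. (8). □

*Proof of Proposition 2.* Eqs. (9) and (13) give $r_{iJ_i}\le\delta+\mathsf A+2\eta LW\mathsf G$. The last term of Eq. (3) gives
$$n_{ij}\lambda_{ij}^{-1/2}\le C2^{-(J_i-j)/4}\sqrt{W/p},\qquad\lambda_{iJ_i}^{-1/2}\le C/\sqrt{pW}.$$
Summing over levels bounds both $\sqrt{pW}P_i$ and $Q_i$ by $C(\delta+\mathsf A+\eta LW\mathsf G)$. Thus
$$\mathsf E\le\left(\tfrac18+4\eta L\right)\mathsf G+C\nu+C\zeta(\delta+\mathsf A+\eta LW\mathsf G)\le\frac{\mathsf G}2+\frac{\mathsf A}4+C(\nu+\zeta\delta).$$
Apply Eq. (15), move $\mathsf A^2/4$ to the left, and use $Z^2=1/(Np)$. □

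### A.4 CLIPPING AND PARAMETER CHOICES

*Proof of Corollary 1.* Put $e=1/(2\sqrt N)$. By the multiplicative Chernoff bound, $|\hat p_i-p_i^\circ|\le ep_i^\circ$ for all $i$ with probability at least $1-\alpha$. On this event, $p_i^\circ/4\le p_i\le p_i^\circ$ and $q_i^t\ge p_i$. Furthermore,
$$p_i^\circ/q_i^t-1\le2e,\qquad1-p_i^\circ/q_i^t\le(1-\hat p_i/\underline q)_++e.$$
Both left sides are also at most one, so Eq. (2) holds. Finally, $\gamma_i\le3e+(1-p_i^\circ/\underline q)_+$. Substitute this in $H$ and use $N^{-1/2}\sum_iw_i/p_i^\circ\le(\sum_iw_i^2/(p_i^\circ)^2)^{1/2}$. □

*Upper bounds in Theorem 2.* Write $\Lambda=L\Delta_0/\epsilon^2$ and $S=\sigma^2/(NKp\epsilon^2)$. Use zero forecasts and return a uniformly random iterate. Take $1/(\eta L)$ to be a large constant multiple of $1+\Phi/p+S$, and $T$ a large constant multiple of $\Lambda/(\eta L)$.

If $\epsilon\le c\Gamma\delta$, apply Theorem 1 with $H\le\Gamma/p$. We have $G_0\le\delta+\sqrt{2L\Delta_0}$ and $\log\Lambda\le\Gamma\Lambda+\log(\delta/\epsilon)$. The hypothesis on $L\Delta_0$ therefore gives $1+\log(1+G_0/\epsilon)=O(\Gamma\Lambda)$. Since $pT$ is at least a large multiple of $\Gamma\Lambda$, we have $T\ge1/p$, and each term in Eq. (8) is at most $\epsilon^2/4$.

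If $\epsilon\ge C\Gamma\delta$, take $W=2\lceil C'(\delta^2+\sigma^2/K)/(Np\epsilon^2)\rceil$ with $C'$ large. Then $\zeta$ is at most a small multiple of $\epsilon/\delta$, and $\zeta W=O(1+\Phi/p+S)$. Proposition 2 gives error at most $\epsilon^2$. Because $\delta/\epsilon\le1/\Gamma\le\Lambda$, the warm-up satisfies $W=O(T)$. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 A CHAIN WITH BOUNDED HETEROGENEITY

Fix a smooth nondecreasing $\psi$ that equals zero on $(-\infty,1/4]$ and one on $[1/2,\infty)$. Since $\psi\ge0$, Taylor's theorem gives $\psi'^2\le2\|\psi''\|_\infty\psi$. Put $\rho(x)=x/\sqrt{1+\|x\|^2}$. The value, gradient, and Hessian of $\langle v,\rho(x)\rangle$ are bounded by $C\|v\|$ in every dimension.

Let $x=(x_1,\dots,x_{3M})$ have blocks in $\mathbb R^d$. For unit vectors $u_l$, define
$$y_l=\langle u_l,\rho(x_l)\rangle,\qquad a_l=\psi(y_l),\qquad a_0=1,\qquad\chi_l=1-\psi\Big(\sum_{l'\ge l}a_{l'}\Big),$$
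$$\bar h(x)=\sum_l\left[\tfrac1{16}\|x_l\|^2-a_{l-1}(1+y_l)\right],\qquad\Pi_z(x)=\sum_la_{l-1}\chi_l\langle z_l,\rho(x_l)\rangle.$$

**Lemma 2 (Geometry of the chain).** *For a universal $C_0\ge1$, the value, gradient, and Hessian of $\Pi_z$ are bounded by $C_0\max_l\|z_l\|$, and $\|\nabla^2\bar h\|\le C_0$. If $y_{3M}<1/2$, then $\|\nabla\bar h(x)\|\ge1/32$.*

*Proof.* Each summand of $\bar h$ involves at most two adjacent blocks and has bounded Hessian. Summing even and odd indices separately bounds $\nabla^2\bar h$.

For $\Pi_z$, normalize $\max_l\|z_l\|=1$ and fix $x$. Only indices with $\sum_{l'\ge l}a_{l'}<1/2$ contribute to the value or the first two derivatives. They form a suffix, on which $\sum_la_{l-1}\le3/2$. All sums in this part of the proof run over that suffix. Because $\|\nabla a_l\|^2\le Ca_l$ and the $a_l$ involve distinct blocks, each contributing $\chi_l$ has gradient and Hessian bounded by $C$.

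Put $g_l=a_{l-1}\langle z_l,\rho(x_l)\rangle$. Then $|g_l|\le a_{l-1}$, $\|\nabla g_l\|^2\le Ca_{l-1}$, and $\|\nabla^2g_l\|\le C$. Each block occurs in at most two of the $g_l$. For every unit vector $e$, it follows that
$$\sum_l|g_l|\le C,\qquad\sum_l|\langle\nabla g_l,e\rangle|\le\Big(2\sum_l\|\nabla g_l\|^2\Big)^{1/2}\le C,\qquad\Big\|\sum_l\chi_l\nabla^2g_l\Big\|\le C.$$
The product rule for $\Pi_z=\sum_l\chi_lg_l$ gives the stated bounds.

For the last claim, take the first $l$ with $y=y_l<1/2$, so that $a_{l-1}=1$. Write $\rho=\rho(x_l)$, $r=\|\rho\|$, and $s=(1-r^2)^{-1/2}$. For some $\beta\ge1$,
$$\nabla_l\bar h=\frac s8\rho-\frac\beta s(u_l-y\rho),\qquad\langle\nabla_l\bar h,\rho-u_l\rangle=\frac s8(r^2-y)+\frac\beta s\left[1-y^2-y(1-r^2)\right].$$
If $r^2\ge3/4$, the first term is at least $1/16$ and the bracket is nonnegative. Otherwise $s<2$, $r^2-y\ge-1/4$, and the bracket is at least $1/4$. In both cases the inner product is at least $1/16$, while $\|\rho-u_l\|\le2$. □

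Set $c_0=1/(64C_0)$. Give client $i$ a *share* $v_{il}$ of each block, such that for some $A\ge3$,
$$\|v_{il}\|\le A,\qquad\Big\|\frac1N\sum_iv_{il}-u_l\Big\|\le c_0. \tag{16}$$
Define $h_i=\bar h-\Pi_{(v_{il}-u_l)_l}$ and $h=N^{-1}\sum_ih_i$. Lemma 2 and linearity of $\Pi_z$ in $z$ show that, for a universal $C_1$, each $h_i$ is $C_1A$-smooth and
$$\|\nabla h_i-\nabla h\|\le C_1A,\qquad h(0)-\inf h\le6M,\qquad y_{3M}<\tfrac12\ \Rightarrow\ \|\nabla h\|\ge\tfrac1{64}. \tag{17}$$

Let $h_i^{[l]}$ be obtained by replacing $a_{l'}$ with zero for every $l'\ge l$. Its $l$-th link is $-a_{l-1}(1+\langle v_{il},\rho(x_l)\rangle)$, so it depends only on the data of earlier blocks and on $v_{il}$. Its value and gradient agree with those of $h_i$ wherever $y_{l'}\le1/4$ for all $l'\ge l$.

### B.2 FROM ONE HIDDEN DIRECTION TO MANY ROUNDS

An *$(A,n)$-test* specifies, for every large $d$, a rotation-invariant law of $(u,v_1,\dots,v_N)$ satisfying Eq. (16), together with an availability rule for $n$ rounds. The rule must satisfy $p_i^t\ge p$ and $|p_i^t/q-1|\le\gamma$ for a fixed $q\ge p$.

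A player sees the reporting sets and the reporters' shares, and makes up to $K$ guesses in the unit ball per report. The test is *resistant* if every player finds a guess $z$ with $\langle u,z\rangle>1/4$ with probability at most $1/2$.

**Lemma 3 (Composition).** *Suppose an $(A,n)$-test is resistant or has $n=1$. If $\epsilon\le c\delta/A$ and $\epsilon^2\le cL\Delta_0/A$, then $cnL\Delta_0/(A\epsilon^2)$ rounds are necessary, even with exact gradients.*

*Proof.* Choose disjoint client groups $\mathcal G_0,\mathcal G_1$ of size $g=\lfloor N/2\rfloor$, and draw all blocks independently. Block $3k-2$ follows the test. Blocks $3k-1$ and $3k$ have uniform directions and are held by $\mathcal G_0$ and $\mathcal G_1$, respectively. Holders receive $(N/g)u_l$ and other clients receive zero. Eq. (16) holds because $N/g\le3$.

Divide time into phases $k=1,\dots,M$. Phase $k$ uses the availability rule of block $3k-2$. Call a query in this phase a *hit* if $y_{3k-2}>1/4$. The phase ends after its first round containing a hit, or after $n$ rounds. After phase $M$, use probability $q$. For every fixed instance, this process satisfies Eq. (2).

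*A truncated interaction.* In phase $k$, answer a query of client $i$ using $h_i^{[3k]}$ if $i\in\mathcal G_0$ and that client made an earlier hit in the current round. Otherwise use $h_i^{[3k-1]}$. Call a block *locked* for the query if its index is at least the superscript used.

Whether a block is locked, and the query when it is, are determined without that block's data. For blocks $l\ge3k$, this holds because members of $\mathcal G_0$ have zero share of block $3k$. For block $3k-1$, note that an answer to a non-hit agrees with $h_i^{[3k-2]}$, and that clients outside $\mathcal G_0$ have zero share. Other clients learn of a hit only after the phase ends. Availability does not involve locked blocks.

The spherical cap bound $\Pr(\langle u,z\rangle>t)\le e^{-dt^2/2}$, for uniform $u$ and $\|z\|\le1$, thus applies to each locked block. Treat the output as an extra query. Over $T$ rounds, some locked block has $y_l>1/4$ with probability at most $3M(NKT+1)e^{-d/32}$, which is below $1/12$ for large $d$. Outside this event, the true and truncated interactions agree until round $T$ or the end of phase $M$, whichever is earlier.

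*Duration.* Extend the truncated interaction with arbitrary queries until all phases end. At the start of phase $k$, block $3k-2$ is independent of the past. Until the first hit, a player in the test can simulate the algorithm using $h_i^{[3k-2]}$ and the guesses $\rho(x_{3k-2})$. Each phase therefore lasts $n$ rounds with probability at least $1/2$. For $n=1$ this is automatic.

The total duration is at most $nM$ and has mean at least $nM/2$. It exceeds $nM/4$ with probability at least $1/3$. If $T\le nM/4$, the true output consequently has $y_{3M}\le1/4$ with probability at least $1/3-1/12=1/4$.

*Scaling.* Set $\theta^0=0$ and
$$\ell=\frac{256C_1A\epsilon}L,\qquad f_i(\theta)=256\epsilon\ell\,h_i(\theta/\ell),\qquad M=\left\lfloor\frac{\Delta_0}{1536\epsilon\ell}\right\rfloor.$$
By Eq. (17) and the hypotheses, the smoothness, gap, and heterogeneity constraints hold. Also $M\ge1$ and $M\asymp L\Delta_0/(A\epsilon^2)$. For $T\le nM/4$, the output gradient has norm at least $4\epsilon$ with probability at least $1/4$. Hence some fixed instance has $\mathbb E\|\nabla f(\hat\theta)\|^2\ge4\epsilon^2$. □

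### B.3 THE INDIVIDUAL COSTS

Recall that $\Lambda=L\Delta_0/\epsilon^2$. Section B.4 checks the accuracy conditions of Lemma 3.

**Sequential progress.** Take $v_i=u$, $p_i^t=q=p$, $A=3$, and $n=1$. Lemma 3 gives $c\Lambda$ rounds.

**Sampling.** For $1\le m\le N$, draw a uniformly random orthonormal frame $e_1,\dots,e_m$ and put $u=m^{-1/2}\sum_ae_a$. Form $m$ groups of size $g=\lfloor N/m\rfloor$. Members of group $a$ receive $Ne_a/(g\sqrt m)$, and remaining clients receive zero. Eq. (16) holds with $A=3\sqrt m$. Use $p_i^t=q=p$ and $n=\lfloor m/(256Np)\rfloor$.

Suppose $n\ge1$. With probability at least $3/4$, there are at most $m/64$ reports, and the revealed part of $u$ has norm at most $1/8$. Given the reports and revealed vectors, the remainder of $u$ is uniform on a sphere of radius at most one in a subspace of dimension at least $d-m$. The chance that some guess has inner product above $1/8$ with it is at most $NKne^{-(d-m)/128}\le1/4$ for large $d$. The test is resistant and gives
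$$c\Lambda\sqrt m/(Np) \tag{18}$$
rounds. If $n=0$, then $\sqrt m/(Np)<256$, and the sequential bound already implies Eq. (18).

For the next two constructions, assume $p\le1/256$, since otherwise the sequential bound suffices. Put $n=\lfloor1/(256p)\rfloor$.

**Outages.** Suppose $\gamma N\ge2$. Choose disjoint groups $\mathcal E_0,\mathcal E_1$ of size $g=\lfloor\gamma N/2\rfloor$. In the construction of Lemma 3, give block $3k-2$ a uniform direction, with shares $(N/g)u_{3k-2}$ on $\mathcal E_{k\bmod2}$ and zero elsewhere. Eq. (16) holds with $A=4/\gamma$.

Let every phase last exactly $n$ rounds, and continue this schedule indefinitely. In phase $k$, group $\mathcal E_{k\bmod2}$ never reports, the other group has probability $2p$, and remaining clients have probability $p$. With $q_i^t=p$, the mean propensity error is $2g/N\le\gamma$. On any interval, cumulative probability falls short of rate $p$ by at most $pn\le1$. Thus Eq. (2) holds.

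Every possible reporter in phase $k$ has zero share of block $3k-2$. We may therefore answer with $h_i^{[3k-2]}$ and lock all blocks from $3k-2$ onward. The cap bound and scaling in Lemma 3 apply unchanged, and the total duration is $nM$. This gives $c\Lambda\gamma/p$ rounds.

**Concealed bias.** Put $q=2p$, $b=\gamma/8$, $m=\lceil32\log(4NK)\rceil$, and $A=\sqrt m/b$. Suppose $A^2\le c_0^2N/2$. Draw a uniformly random orthonormal frame $e_1,\dots,e_m$, which may be disclosed, and uniform signs $\vartheta\in\{\pm1\}^m$. Independently for each client, draw a uniform index $\iota_i\in\{1,\dots,m\}$ and a sign $s_i$ with conditional mean $b\vartheta_{\iota_i}$. Set
$$u=m^{-1/2}\sum_a\vartheta_ae_a,\qquad v_i=As_ie_{\iota_i}.$$
Given the frame and $\vartheta$, the shares are independent with mean $u$. Hence $\mathbb E\|N^{-1}\sum_iv_i-u\|^2\le A^2/N$, and Eq. (16) holds with probability at least $1/2$.

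Write $\beta_i=bs_i\vartheta_{\iota_i}$ and $\omega_t=(1-q)^{t-1}$, so that $\omega_t\ge1/2$ for $t\le n$. Until client $i$ first reports, use
$$p_i^t=\frac{q\omega_t}{\omega_t+\beta_i}.$$
Afterwards use $q$. Then $|p_i^t/q-1|\le\gamma/3$ and $p\le p_i^t\le1$.

The probability of no report before round $t$ telescopes to $(\omega_t+\beta_i)/(1+\beta_i)$. For each index $a$ and sign $s$, with $\beta=bs\vartheta_a$, we obtain
$$\Pr(\iota_i=a,\ s_i=s,\ \text{first report at }t\mid\vartheta)=\frac{1+\beta}{2m}\cdot\frac{q\omega_t}{1+\beta}=\frac{q\omega_t}{2m}.$$
This does not depend on $\vartheta$. Clients are independent given $\vartheta$, so the player's entire view is independent of $\vartheta$.

By Hoeffding's inequality, each guess succeeds with conditional probability at most $e^{-m/32}\le1/(4NK)$. The expected number of guesses is at most $NKqn\le NK$, so the player wins with probability at most $1/4$. Conditioning the instance on Eq. (16) at most doubles this probability and preserves rotation invariance. The conditioned test is resistant and gives $c\Lambda\gamma/(p\sqrt{\log(4NK)})$ rounds.

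**Gradient noise.** We use the bounded-variance lower bound of Arjevani et al. (2023). For $\epsilon'^2\le cL\Delta_0$, every randomized algorithm making at most $cL\Delta_0\sigma^2/\epsilon'^4$ oracle calls has $\mathbb E\|\nabla f(\hat\theta)\|>\epsilon'$ for some $L$-smooth $f$ with gap at most $\Delta_0$ and some unbiased oracle with variance at most $\sigma^2$.

Give all clients the same loss and oracle, and set $p_i^t=q_i^t=p$. With probability at least $1/2$, the reporting pattern allows at most $2NKpT$ calls. Simulate a successful federated algorithm with its pattern conditioned on this event. The simulation has $\mathbb E\|\nabla f(\hat\theta)\|^2\le2\epsilon^2$ on every instance. Taking $\epsilon'=2\epsilon$ forces $T\ge c\Lambda\sigma^2/(NKp\epsilon^2)$.

### B.4 COMBINING THE BOUNDS

The largest of three lower bounds is at least their average. The sequential and noise bounds apply in every case, so only the middle term remains.

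*Lower bounds in Theorem 2.* Suppose first that $\epsilon\le c\Gamma\delta$. If $\gamma\le2N^{-1/2}$, use Eq. (18) with $m=N$. Otherwise use the outage construction. In both cases $A\le9/\Gamma$, so the accuracy conditions of Lemma 3 hold. The resulting bound is $c\Lambda\Gamma/p$.

If $C\Gamma\delta\le\epsilon\le c\delta$, take $m=\lfloor(c'\delta/\epsilon)^2\rfloor$, where $c'\le1$ is small enough for the heterogeneity condition of Lemma 3. Choosing $c\le c'$ and $C\ge1$ ensures $1\le m\le N$ and $A\le3/\Gamma$. The gap condition then holds as well, and Eq. (18) gives $c\Lambda\delta/(Np\epsilon)$. □

*Proof of Theorem 3.* Every construction except the outage construction belongs to the restricted class. If $\gamma>0$ and the concealed-bias parameters satisfy $A^2\le c_0^2N/2$, use that test. Otherwise $\Gamma'=O(N^{-1/2})$, and we use Eq. (18) with $m=N$. In either case $A=O(1/\Gamma')$, so Lemma 3 applies and gives $c\Lambda\Gamma'/p$. □
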